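\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\adamix}{\textsf{AdaMix}}
\newcommand{\relay}{\textsf{Relay}}

\title{Optimal Portfolio Regret on Every Interval\\ in Polylogarithmic Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for online portfolio selection with $d$ assets and $T$ rounds whose regret on every interval $I$ is $O(d\ln(d|I|)+\ln T)$. The returns are arbitrary, and the time per round and the memory are polynomial in $d$ and $\ln T$. Earlier methods for competing on all intervals either lose a factor of nearly $\ln T$ in the regret or spend a power of $T$ per round. This trade-off has been present in the literature on adaptive regret, tracking and universal coding since the 1990s. We show that it is unavoidable for schemes that only restart a black-box learner, and we remove it by passing a discounted part of the recent data to each new learner. The same method gives the optimal adaptive regret at polylogarithmic overhead for exp-concave and for strongly convex losses. For coding piecewise stationary sequences, it attains the optimal redundancy up to a factor $1+\varepsilon$.
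\end{abstract}

\section{Introduction}

In round $t$ of online portfolio selection, an investor splits her wealth among $d$ assets according to a point $w_t$ of the simplex $\Delta_d$. She then sees a nonzero vector of returns $r_t\in\R^d_{\ge0}$ and pays $\ell_t(w_t):=-\ln\ip{r_t}{w_t}$. Her regret on an interval $I$ of rounds against a portfolio $u$ is
\[
\Reg_I(u):=\sum_{t\in I}\bigl(\ell_t(w_t)-\ell_t(u)\bigr).
\]
On the whole horizon $I=[T]$, Cover's universal portfolio \cite{cover} has the optimal regret $O(d\ln T)$, at a cost per round that is a large power of $T$ \cite{kv}. When the market changes over time, one wants a bound of this kind on all intervals at once. The largest regret over all intervals and comparators is called the \emph{adaptive regret} \cite{hs}.

Mhammedi and Rakhlin \cite{mr} asked how much can be achieved when a round may cost only $\poly(d,\ln T)$, and they gave two results. The first, building on \cite{lwz}, is a portfolio algorithm with regret $O(d^2\ln^5T)$ on $[T]$. The second is \adamix, a meta-algorithm that converts regret on $[T]$ into adaptive regret for mixable losses and loses a factor $\ln T$ in doing so. The first result has since been improved to the optimal order. Zimmert, Agarwal and Kale \cite{zak} concurrently obtained $O(d^2\ln^2T)$. J\'ez\'equel, Ostrovskii and Gaillard \cite{jog} obtained $O(d\ln(T+d))$ at a cost per round linear in $T$. Jouanne, Santoni and Scullin \cite{jss} recently obtained $O(d\ln(dT))$ at a cost independent of $T$.

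The factor lost in the second result is an older problem. It appears already when each $r_t$ is a coordinate vector, in which case the task is to compress a piecewise stationary sequence. The optimal redundancy \cite{merhav} is attained by keeping one estimator for every possible starting time \cite{willems,sm}, and the schemes that keep $O(\ln T)$ estimators lose a factor $\ln T$ \cite{wk,ptw}. Hazan and Seshadhri \cite{hs} met the same choice for exp-concave losses: adaptive regret $O(d\ln T)$ with $T$ copies of the Online Newton Step, or $O(d\ln^2T)$ with $O(\ln T)$ copies. The interpolations in \cite{gll,zyjz} reach the optimal order only with $T^{\varepsilon}$ copies. Low-complexity optimal codes are known for stochastic sources under regularity conditions \cite{sc}. For arbitrary sequences we know of no earlier algorithm with optimal adaptive regret and polylogarithmic cost, even for two assets. Table~\ref{tab} summarizes the situation.

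\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Losses & Adaptive regret & Cost per round & References\\
\midrule
Portfolios & $d\ln T$ & $d^2T^2$ & \cite{jog} with \cite{hs}\\
 & $d\ln^2T$ & $\poly(d)\ln T$ & \cite{jss} with \cite{mr}\\
 & $d\ln T$ & $\poly(d,\ln T)$ & \textbf{Theorem~\ref{thm:main}}\\
\midrule
Exp-concave, & $d\ln^2T$ & $\ln T$ learners & \cite{hs,mr}\\
bounded gradients & $d\ln T$ & $T^{\varepsilon}$ learners & \cite{gll,zyjz}\\
 & $d\ln T$ & $\ln^{2+\varepsilon}T$ learners & \textbf{Theorem~\ref{thm:other}}\\
\midrule
Coding, $d$ symbols & $d\ln^2T$ & $\ln T$ learners & \cite{wk,ptw}\\
 & $(1+\varepsilon)\frac{d+1}2\ln T$ & $T$ learners & \cite{sm}\\
 & $(1+\varepsilon)\frac{d+1}2\ln T$ & $(\ln T)^{O(1/\varepsilon)}$ learners & \textbf{Theorem~\ref{thm:other}}\\
\bottomrule
\end{tabular}
\caption{Bounds for $T\ge d$ and fixed $\varepsilon>0$. Constant factors are omitted, except for the regret in the last two rows, where $d$ is fixed. The coding references state their bounds as redundancy per segment.}
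\label{tab}
\end{table}

\paragraph{Contributions.}
We show that optimal adaptive regret is compatible with polylogarithmic cost. Our main result (Theorem~\ref{thm:main}) is a deterministic portfolio algorithm with time per round and memory $\poly(d,\ln T)$ such that, for all returns,
\[
\Reg_I(u)\le O\bigl(d\ln(d|I|)+\ln T\bigr)\qquad\text{for all intervals $I$ and all }u\in\Delta_d .
\]
It rests on a new meta-algorithm, \relay, which is not specific to portfolios. \relay{} also closes the gap of \cite{hs} for exp-concave and strongly convex losses, and it attains Merhav's bound for source coding up to a factor $1+\varepsilon$ (Theorem~\ref{thm:other}). Finally, we prove that no scheme that merely starts and stops copies of a black-box learner can do this (Proposition~\ref{prop:lower}).

The algorithms of Theorem~\ref{thm:other} use only standard updates. The portfolio algorithm has a cost of high polynomial degree, and we make no claim about its speed in practice.

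\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation and states two tools. Section~\ref{sec:sketch} explains where the extra logarithm comes from and how we avoid it. Section~\ref{sec:alg} gives the algorithms and their guarantees. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We assume that $T\ge3$ is known and, for portfolios and coding, that $d\ge2$. Intervals are written $[s,t)=\{s,\dots,t-1\}$, with $1\le s\le t\le T+1$. For losses $(f_t)$ we put $F_I:=\sum_{\tau\in I}f_\tau$ and $F_{s,t}:=F_{[s,t)}$. The set of portfolios with positive entries is $\Delta_d^\circ$. As in \cite{jss}, time is counted in operations on real numbers, including $\exp$, $\ln$ and square roots, and memory is counted in real numbers.

\paragraph{Mixability.}
Our meta-algorithm plays an average $w_t=\sum_i\pi_iu_i$ of the points proposed by its learners, where $\pi$ is a probability vector. The only property of the loss $f_t$ that it needs is
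\begin{equation}\label{eq:mix}
\sum_i\pi_ie^{-f_t(u_i)}\le e^{-f_t(w_t)} .
\end{equation}
The function $f_t$ may depend on $w_t$. For Cover's loss, \eqref{eq:mix} is an equality.

\paragraph{A Reference Strategy.}
We use two published results. By \cite[Theorem~1.6]{jss}, there is a deterministic portfolio algorithm with $O(d^3)$ time per round and $O(d^2)$ memory whose regret after any number $n$ of rounds is $O(d^2\ln(1+n))$. By \cite[\S4.2]{mr}, \adamix{} runs $O(\ln T)$ copies of such an algorithm at a time, and on each dyadic interval it loses at most $O(\ln T)$ more than the copy started there. The combination is deterministic, costs $\poly(d,\ln T)$, and has adaptive regret at most a known number
\[
D=O(d^2\ln^2T),\qquad D\ge3 .
\]
Its plays $\bar w_t$ lie in $\Delta_d^\circ$, because its regret is finite for every next return. We define
\[
x_t:=\frac{r_t}{\ip{r_t}{\bar w_t}},\qquad z_t(u):=\ip{x_t}{u}-1,\qquad f_t(u):=-\ln\ip{x_t}{u},
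\]
and we feed this algorithm the returns $(\one+x_t)/2$ in place of $r_t$. We call the resulting sequence $(\bar w_t)$ the \emph{reference strategy}. Since $f_t=\ell_t-\ell_t(\bar w_t)$, regrets for $(f_t)$ and $(\ell_t)$ coincide.

\begin{lemma}\label{lem:ref}
For all $u\in\Delta_d$ and all $t$ we have $-1\le z_t(u)\le2e^D$. For all intervals $I$,
\[
F_I(u)\ge-2D+\frac19\sum_{t\in I}\min\{z_t(u)^2,1\}.
\]
If $F_I(u)\le0$, then $F_J(u)\le4D$ for every interval $J\subseteq I$.
\end{lemma}

\paragraph{The Volumetric Potential.}
Call a function on $\R^d_{>0}$ \emph{admissible} if it is a convex quadratic plus a nonnegative combination of terms $-\ln\ip{x}{u}$ with $x\in\R^d_{\ge0}\setminus\{0\}$. For admissible $F$, let
\[
\cP[F]:=F+\beta+2\ln\det\nabla^2(F+\beta),\qquad\text{where }\ \beta(u):=-32\sum_{i=1}^d\ln u_i .
\]
Up to constants, this is the potential of \cite{jog}, which goes back to Vaidya's volumetric barrier \cite{vaidya}. Quadratic terms were allowed in \cite{jss}. The next lemma is a version of the one-step inequality of these papers that permits a constraint and arbitrary weights. Let $\omega(r):=r-\ln(1+r)$.

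\begin{lemma}\label{lem:step}
Let $F$ be admissible, and let $E\subseteq\Delta_d$ be a closed convex set that meets $\Delta_d^\circ$. Then $\cP[F]$ is convex and has a minimizer $w$ on $E\cap\Delta_d^\circ$. With $H:=\nabla^2(F+\beta)(w)$, every $u\in E\cap\Delta^\circ_d$ satisfies:
\begin{enumerate}
\item[\bf I)] $\cP[F](u)\ge\cP[F](w)+\omega(\|u-w\|_H)$.
\item[\bf II)] Let $x\in\R^d_{\ge0}\setminus\{0\}$ and $z:=\ip{x}{\cdot}-1$. If $f=-\ln(1+z)$, or if $f=-z+z^2/2$ and $|z(w)|\le1/100$, then $\cP[F+f](u)\ge\cP[F](w)+f(w)$.
\end{enumerate}
\end{lemma}

\section{Background, Obstacles, and Proof Sketch}\label{sec:sketch}

\subsection{Restart Schemes}

Suppose that a base learner has regret $R$ from the moment it is started. Starting a copy in every round and mixing all copies gives adaptive regret $R+O(\ln T)$. An efficient scheme must discard most copies. A comparator on an interval $I$ is then matched by a chain of copies, each responsible for one piece of $I$. In \adamix{} the chain has up to order $\ln T$ links. Each link learns the comparator from the beginning and may pay $R$ for it.

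\subsection{Why Restarts Are Not Enough}

A better choice of which copies to discard does not help in general. Consider a deterministic \emph{restart scheme} with $k$ slots. It may start a copy of the base learner in any round and may discard a copy permanently at any time, and at most $k$ copies are alive at once. A copy receives every round of its lifetime. The scheme sees only the outcomes and the predictions of its living copies, and it may use them in any way.

\begin{proposition}\label{prop:lower}
For binary prediction with expert advice and logarithmic loss, there is a base learner with regret at most $2\ln T$ such that every restart scheme with $k$ slots has, on some sequence, adaptive regret at least
\[
q\ln2\cdot\left\lfloor\frac{\ln(T/(q+1))}{\ln(k+2)}\right\rfloor,\qquad q:=\lfloor\log_2T\rfloor .
\]
\end{proposition}

Adaptive regret $O(\ln T)$ thus requires $T^{\Omega(1)}$ slots. To do better we must use the structure of the base learner.

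\subsection{Discounted Warm Starts}

A learner that starts at time $t$ will be given the losses of a recent window $[s,t)$, multiplied by a small factor $\delta$. Discounting past data is an old device, known in statistics as a power prior \cite{ic}. Here it changes the form of the regret bound. Let $\varphi(s,t)$ measure how much the window says about the comparator; the reader may think of the log-determinant of a Hessian. The regret of the learner on $[t,t')$ against $u$ is then roughly
\begin{equation}\label{eq:idea}
\varphi(s,t')-\varphi(s,t)+d\ln(1/\delta)+\delta\bigl(F_{s,t}(u)-\min F_{s,t}\bigr).
\end{equation}
Three observations keep the sum of \eqref{eq:idea} along a chain at $O(d\ln T)$.

\paragraph{The last term is negligible.}
Suppose that the window lies inside $I$. If $u$ is much worse on the window than the best point there, then any algorithm with polylogarithmic adaptive regret already beats $u$ on $I$. For the remaining comparators, $1/\delta=\poly(d,\ln T)$ makes the last term $O(1)$.

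\paragraph{The first two terms telescope.}
We replace the learners responsible for the starting times in $[a,s)$ by a single learner only when $\varphi(s,t)$ is close to $\varphi(a,t)$. The new learner then knows nearly as much as the old ones. Since $\varphi$ has range $O(d\ln T)$, few disjoint blocks can fail this test at the same time. The test resembles the pruning rule of smooth histograms \cite{bo}.

\paragraph{The chain can be short.}
Each link still pays $d\ln(1/\delta)=O(d\ln(d\ln T))$. We merge $\poly(d,\ln T)$ learners at a time, so a chain has only $O(1+\ln T/\ln(d\ln T))$ links. The product of these two quantities has the optimal order.

\section{An Efficient Algorithm with Optimal Regret on Every Interval}\label{sec:alg}

We first describe the base learners for portfolios, then the meta-algorithm, and then their combination. Subsection~\ref{sec:other} treats other losses.

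\subsection{Base Algorithm: Warm-Started Volumetric Leader}\label{sec:base}

For portfolios we use the parameters
\begin{gather*}
\delta:=1/D,\qquad \Phi:=44\,d\ln(d(T+1)),\qquad c:=46\,d\ln D,\\
M:=1+9(D\Phi+1+2D),\qquad Q:=d\ln(1+4Te^{2D}),\qquad\rho:=\frac1{100\,QM^{3/2}} .
\end{gather*}
All of these numbers and their inverses are at most $\poly(d,\ln T)$.

\paragraph{Summaries.}
We cannot store the losses of a window. Following an idea of \cite{jss}, we replace rounds of small leverage by quadratics and store only the other rounds. Fix a starting time $s$ and let $V_s$ be the $d\times d$ identity matrix. For $\tau\ge s$, let $\sigma_\tau:=\|x_\tau-\one\|_{V_\tau^{-1}}$. Round $\tau$ is \emph{light} if $\sigma_\tau\le\rho$, and \emph{heavy} otherwise. Define
\begin{gather*}
V_{\tau+1}:=V_\tau+\min\{1,\rho^2/\sigma_\tau^2\}\,(x_\tau-\one)(x_\tau-\one)^\top,\qquad
E_\tau:=\{u\in\Delta_d:\ u^\top V_\tau u\le M\},\\
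\hat f_\tau:=-z_\tau+z_\tau^2/2\ \text{ if $\tau$ is light},\qquad \hat f_\tau:=f_\tau\ \text{ if $\tau$ is heavy}.
\end{gather*}
The sets $E_\tau$ decrease with $\tau$. We write $\hat F_{t,t'}$ for the sum of $\hat f_\tau$ over $[t,t')$. These objects depend on $s$, which will be clear from the context. The \emph{summary} of $[s,t)$ consists of $V_t$, the sum of the quadratics, and the vectors $x_\tau$ of the heavy rounds.

\begin{lemma}\label{lem:summary}
For every starting time $s$ and every $t\ge s$:
\begin{enumerate}
\item[\bf I)] There are at most $2Q/\rho^2$ heavy rounds.
\item[\bf II)] If $u\in\Delta_d$ and $F_{s,t}(u)\le D\Phi+1$, then $u\in E_t$.
\item[\bf III)] If $\tau$ is light, then $|z_\tau|\le1/100$ on $E_\tau$. Moreover, $\sum_{\tau\text{ light}}\sup_{E_\tau}|f_\tau-\hat f_\tau|\le1$.
\item[\bf IV)] For all weights $\theta_s,\dots,\theta_{t-1}\in[0,1]$, the functions $\cP[\sum_\tau\theta_\tau\hat f_\tau]$ and $\cP[\sum_\tau\theta_\tau f_\tau]$ differ by at most $d+1$ on $E_t\cap\Delta_d^\circ$.
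\end{enumerate}
\end{lemma}

\paragraph{The Capacity of a Window.}
We define the \emph{capacity} of $[s,t)$ by
\[
\varphi(s,t):=\min\{\psi(s,t),\Phi\},\qquad\text{where }\ \psi(s,t):=\min_{u\in\Delta_d^\circ}\cP[\delta F_{s,t}](u).
\]

\begin{lemma}\label{lem:cap}
For $a\le s\le t$ we have $0\le\varphi(s,t)\le\varphi(a,t)+2$. If $[s,t)\subseteq I$ for a nonempty interval $I$, and $F_I(u)\le0$ for some $u\in\Delta_d$, then $\varphi(s,t)=\psi(s,t)\le44\,d\ln(d(|I|+1))$.
\end{lemma}

\paragraph{The Learner.}
The base learner $\A(s,t)$ starts in round $t$ with a copy of the summary of $[s,t)$, which it continues to update. Its target in round $\tau\ge t$ is
\begin{equation}\label{eq:target}
u_\tau^\star:=\operatorname*{argmin}_{u\in E_\tau\cap\Delta_d^\circ}\ \cP\bigl[\delta\hat F_{s,t}+\hat F_{t,\tau}\bigr](u).
\end{equation}
It plays the approximation $u_\tau$ given by the next lemma. The learner $\A(t,t)$ has an empty window.

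\begin{lemma}\label{lem:compute}
The following can be computed deterministically from the summaries, in time and memory $\poly(d,\ln T)$:
\begin{enumerate}
\item[\bf I)] a number within $d+2$ of $\varphi(s,t)$;
\item[\bf II)] a portfolio $u_\tau\in\Delta_d^\circ$ with the following property: if $\min_{\Delta_d}F_{s,\tau}\le D\Phi$, then $u_\tau^\star$ exists and $u_\tau\ge(1-\frac1{T+1})u_\tau^\star$ coordinatewise.
\end{enumerate}
\end{lemma}

The base learner satisfies a precise form of \eqref{eq:idea} against every comparator that does at least as well as the reference strategy.

\begin{theorem}[Base Algorithm Regret]\label{thm:base}
Let $I=[a,b)$ be nonempty and let $u\in\Delta_d$ satisfy $F_I(u)\le0$. For all $a\le s\le t\le t'\le b$, the plays of $\A(s,t)$ satisfy
\[
\sum_{\tau\in[t,t')}\bigl(f_\tau(u_\tau)-f_\tau(u)\bigr)\le\varphi(s,t')-\varphi(s,t)+c .
\]
\end{theorem}

\subsection{Meta-Algorithm for Mixable Losses (\relay)}\label{sec:meta}

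In this subsection the losses $(f_t)$ are any losses satisfying \eqref{eq:mix}, and $\A(s,t)$ is any family of learners. We assume that we are given numbers $\Phi,c>0$ and a function $\varphi$ such that
\begin{equation}\label{eq:mono}
0\le\varphi(s,t)\le\Phi\qquad\text{and}\qquad\varphi(s,t)\le\varphi(a,t)+c\quad\text{for all }a\le s\le t .
\end{equation}
The algorithm uses estimates $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le c$.

Fix an integer $m\ge2$. A \emph{block} of level $j\ge0$ is an interval $[1+im^j,\,1+(i+1)m^j)$ with $i\ge0$. In round $t$, Algorithm~\ref{alg} keeps a partition of $\{1,\dots,t\}$ into \emph{active} blocks. Each active block has a weight and a learner, which is responsible for all intervals that begin in the block. A block is \emph{open} if it strictly contains an active block. An open block $J=[a,s)$ is \emph{ready} in round $t$ if
\begin{equation}\label{eq:ready}
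t\ge s+|J|\qquad\text{and}\qquad\tilde\varphi(a,t)-\tilde\varphi(s,t)\le4c .
\end{equation}

\begin{algorithm}[h]
\caption{\relay}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $m$, $c$, learners $\A(s,t)$, and optionally a reference strategy with initial weight $0$.
\FOR{$t=1,\dots,T$}
\STATE Activate the block $\{t\}$ with weight $1$ and learner $\A(t,t)$. Add $1$ to the weight of the reference strategy, if there is one.
\STATE\label{line:merge} For each maximal ready block $J=[a,s)$, replace the active blocks inside $J$ by $J$. Give $J$ the sum of their weights and the learner $\A(s,t)$.
\STATE Play the weighted average $w_t$ of the proposals of the active learners and the reference strategy.
\STATE Multiply the weight attached to each proposal $v$ by $\exp(f_t(w_t)-f_t(v))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The window $[s,t)$ of the new learner comes after every starting time in $J$. It therefore lies inside every interval for which this learner is responsible. Also, if an open block satisfies the first condition in \eqref{eq:ready}, then $a$ and $s$ are left endpoints of active blocks. So it suffices to maintain one summary for each such left endpoint, in addition to those held by the learners.

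\begin{proposition}\label{prop:meta}
Assume \eqref{eq:mix} and \eqref{eq:mono}, and let $h:=1+\lfloor\log_mT\rfloor$.
\begin{enumerate}
\item[\bf I)] After Line~\ref{line:merge}, at most $mh(2+\Phi/c)$ blocks are active. If the first condition in \eqref{eq:ready} always implies the second, at most $2mh$ blocks are active.
\item[\bf II)] On every interval, the loss of \relay{} exceeds that of the reference strategy by at most $\ln(2T)$.
\item[\bf III)] Fix a nonempty $I=[a,b)$, a comparator $u$ and a number $p\ge0$. Suppose that for all $a\le s\le t\le t'\le b$, the regret of $\A(s,t)$ on $[t,t')$ against $u$ is at most $\varphi(s,t')-\varphi(s,t)+c+p$. Then
\[
\sum_{t\in I}\bigl(f_t(w_t)-f_t(u)\bigr)\le\ln(2T)+\max_{a\le s\le b}\varphi(s,b)+(8c+p)(1+\log_m|I|).
\]
\end{enumerate}
\end{proposition}

\subsection{Final Algorithm and Guarantee}

Our portfolio algorithm is \relay{} with $m=\lceil D\rceil$, the reference strategy of Section~\ref{sec:prelim}, and the learners, capacity and parameters of Subsection~\ref{sec:base}.

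\begin{theorem}\label{thm:main}
This algorithm is deterministic, and its time per round and its memory are $\poly(d,\ln T)$. For every sequence of returns, every nonempty interval $I$ and every $u\in\Delta_d$,
\[
\Reg_I(u)\le O\bigl(d\ln(d|I|)+\ln T\bigr).
\]
\end{theorem}

Both terms are needed. For $|I|\ge d^2$, the first has the order of the minimax regret on a single known interval \cite{oc}. For the second, present the returns $e_1,e_1,\dots$. An algorithm with regret at most $\sqrt T$ must at some point put weight at most $1/\sqrt T$ on asset~$2$. Presenting $e_2$ at that point gives regret $\frac12\ln T$ in one round.

Summing the bound over segments gives regret $O(k(d\ln(dT/k)+\ln T))$ against all strategies that are constant on each of $k$ segments, for all $k$ at once. The theorem also covers arbitrary differentiable $1$-exp-concave losses on $\Delta_d$, with no bound on their gradients. Indeed, with $g_t=\nabla\ell_t(w_t)$, concavity of $e^{-\ell_t}$ gives $e^{\ell_t(w_t)-\ell_t(u)}\le\ip{r_t}{u}$ for $r_t:=(1+\ip{g_t}{w_t})\one-g_t$. This vector is nonnegative and satisfies $\ip{r_t}{w_t}=1$.

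\subsection{Exp-Concave Losses, Strongly Convex Losses, and Coding}\label{sec:other}

In the next three settings we need no reference strategy, and the summaries are plain sums. The learners are discounted versions of Follow the Approximate Leader \cite{hak} and of the Krichevsky--Trofimov estimator \cite{kt}. In parts I and II, the losses $\ell_t$ are differentiable on a compact convex set $\cK\subset\R^d$ of diameter $B$, and their gradients have norm at most $G$.

\begin{theorem}\label{thm:other}
Let $\varepsilon\in(0,1]$. There are deterministic instances of \relay{} with the following guarantees for all nonempty intervals $I$ and all comparators $u$.
\begin{enumerate}
\item[\bf I)] For $\alpha$-exp-concave losses,
\[
\Reg_I(u)\le O\Bigl(\bigl(\tfrac1\alpha+GB\bigr)\bigl(\varepsilon^{-1}d\ln(|I|\ln T)+d+\ln T\bigr)\Bigr)\le O\Bigl(\bigl(\tfrac1\alpha+GB\bigr)\varepsilon^{-1}d\ln T\Bigr).
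\]
A round uses one gradient and $O(\ln^{2+\varepsilon}T)$ learners. Each learner needs $O(d^2)$ time and memory and one projection onto $\cK$ in a quadratic norm, like the Online Newton Step.
\item[\bf II)] For $\lambda$-strongly convex losses, $\Reg_I(u)\le O\bigl(\frac{G^2}{\lambda\varepsilon}\ln T\bigr)$. A round uses one gradient and $O(\ln^{1+\varepsilon}T)$ learners. Each needs $O(d)$ time and memory and one Euclidean projection.
\item[\bf III)] For the logarithmic loss on an alphabet of fixed size $d$,
\[
\Reg_I(u)\le\ln T+(1+\varepsilon)\frac{d-1}2\ln|I|+O_d(1+\ln\ln T).
\]
The time per symbol and the memory are $O_{d,\varepsilon}\bigl((\ln T)^{1+16/\varepsilon}\bigr)$.
\end{enumerate}
\end{theorem}

Merhav \cite{merhav} showed that for sources with a fixed number $k$ of stationary segments, every code has worst-case redundancy at least $(1-o(1))\bigl(k\frac{d-1}2+k-1\bigr)\ln T$. Taking $k$ large shows that the adaptive regret is at least $(\frac{d+1}2-o(1))\ln T$. The leading constant in part III is therefore optimal up to the factor $1+\varepsilon$.

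\appendix

\section{Proofs of the Preliminary Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ref}]
Under the returns $(\one+x_t)/2$, the portfolio $\bar w_t$ earns $1$ and the portfolio $u$ earns $1+z_t(u)/2$. The algorithm is deterministic, so its guarantee applies although these returns depend on its plays. Hence
\[
\sum_{t\in I}\ln(1+z_t(u)/2)\le D .
\]
Intervals of length one give $z_t(u)\le2e^D$, and $x_t\ge0$ gives $z_t(u)\ge-1$. For $z>-1$,
\[
-\ln(1+z)+2\ln(1+z/2)=\ln\Bigl(1+\frac{z^2}{4(1+z)}\Bigr).
\]
The right-hand side is at least $\ln(1+z^2/8)\ge z^2/9$ for $z\le1$, and it increases for $z\ge1$. Summing over $I$ proves the lower bound on $F_I(u)$. That bound is trivial if some $z_t(u)=-1$. Finally, $I\setminus J$ consists of at most two intervals, so $F_J(u)\le F_I(u)+4D$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Counting the terms of $\beta$ among the logarithmic terms, write
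\[
\nabla^2(F+\beta)(u)=S+\sum_i\theta_i\frac{y_iy_i^\top}{\ip{y_i}{u}^2},\qquad S\succeq0,\quad\theta_i>0,\quad y_i\in\R^d_{\ge0}\setminus\{0\}.
\]
Let $U(u)$ be the log-determinant of this matrix. By the Cauchy--Binet formula, $\det(S+\sum_i\theta_ie^{\xi_i}y_iy_i^\top)$ is a nonnegative combination of terms $\exp(\sum_{i\in N}\xi_i)$ over index sets $N$. Its logarithm is therefore convex and nondecreasing in $\xi$. Substituting the convex functions $\xi_i=-2\ln\ip{y_i}{u}$ shows that $U$ is convex, and so is $\cP[F]$. On $\Delta_d^\circ$ the functions $F$ and $U$ are bounded below, and $\beta$ tends to infinity at the boundary. So the minimizer $w$ exists.

Since $H\succeq32\operatorname{diag}(w)^{-2}$, every $y\in\R^d_{\ge0}$ satisfies
\begin{equation}\label{eq:lev}
\|y\|_{H^{-1}}\le\ip{y}{w}/\sqrt{32}.
\end{equation}
Let $v:=u-w$ and $r:=\|v\|_H$. By \eqref{eq:lev}, $\ip{y_i}{w+\eta v}\le(1+\eta r)\ip{y_i}{w}$ for $\eta\in[0,1]$. Thus $\nabla^2(F+\beta)(w+\eta v)\succeq(1+\eta r)^{-2}H$. Integrating twice, $F+\beta$ exceeds its tangent at $w$ by at least $\omega(r)$ at the point $u$. The same holds after any convex function is added to $F+\beta$. Together with the optimality condition $\ip{\nabla\cP[F](w)}{v}\ge0$, this proves part I.

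For part II, write $\nabla^2f(w)=aa^\top$, where $a=x/\ip{x}{w}$ in the logarithmic case and $a=x$ in the quadratic case. Put $q:=\|a\|_{H^{-1}}^2$. By \eqref{eq:lev}, $\sqrt q\le1.01/\sqrt{32}$. Also $\|\nabla f(w)\|_{H^{-1}}\le1.01\sqrt q$. Let $U^+$ be the function $U$ for $F+f$. Then $U^+(w)=U(w)+\ln(1+q)$.

With $b_i:=y_i/\ip{y_i}{w}$ and $\kappa_i:=\theta_i\|b_i\|_{H^{-1}}^2$, we have $\nabla U(w)=-2\sum_i\kappa_ib_i$. Replacing $H$ by $H+aa^\top$ lowers $\kappa_i$ by $\theta_i(b_i^\top H^{-1}a)^2/(1+q)$. These decreases sum to at most $q$, because $\sum_i\theta_ib_ib_i^\top\preceq H$. In the logarithmic case there is also one new term, whose coefficient $\kappa$ is at most $q$. So \eqref{eq:lev} gives $\|\nabla U^+(w)-\nabla U(w)\|_{H^{-1}}\le4q/\sqrt{32}$, and
\[
\gamma:=\bigl\|\nabla\cP[F+f](w)-\nabla\cP[F](w)\bigr\|_{H^{-1}}\le1.01\sqrt q+\frac{8q}{\sqrt{32}}\le1.27\sqrt q\le\frac12 .
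\]
The function $f+2U^+$ is convex. Hence the tangent bound and the optimality condition give
\[
\cP[F+f](u)\ge\cP[F](w)+f(w)+2\ln(1+q)-\gamma r+\omega(r).
\]
Finally, $\gamma r-\omega(r)\le-\gamma-\ln(1-\gamma)\le\gamma^2\le1.7q\le2\ln(1+q)$, since $q\le1/30$.
\end{proof}

\section{Proof of Theorem~\ref{thm:base} (Base Algorithm Regret)}

We prove the theorem first, and then the three lemmas on which it relies.

\begin{proof}[\bf Proof of Theorem~\ref{thm:base}]
By Lemma~\ref{lem:ref}, $F_J(u)\le4D\le D\Phi$ for every interval $J\subseteq I$. So Lemma~\ref{lem:compute}.II applies in all rounds considered, and playing $u_\tau$ in place of $u_\tau^\star$ costs at most $1$ in total. By Lemma~\ref{lem:summary}.III, replacing $f_\tau(u^\star_\tau)$ by $\hat f_\tau(u^\star_\tau)$ costs at most $1$ more.

Let $P_\tau$ be the minimum in \eqref{eq:target}. Lemma~\ref{lem:step}.II applies with $E=E_\tau$ and $f=\hat f_\tau$, by Lemma~\ref{lem:summary}.III. Since $E_{\tau+1}\subseteq E_\tau$, it gives $P_{\tau+1}\ge P_\tau+\hat f_\tau(u^\star_\tau)$. By Lemma~\ref{lem:summary}.IV, $P_t\ge\varphi(s,t)-d-1$. Therefore
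\begin{equation}\label{eq:tele}
\sum_{\tau\in[t,t')}f_\tau(u_\tau)\le P_{t'}-\varphi(s,t)+d+3 .
\end{equation}

To bound $P_{t'}$, let $y$ minimize $\cP[\delta F_{s,t'}]$ on $\Delta_d^\circ$, and put $v:=(1-\delta)u+\delta y$. By Lemma~\ref{lem:cap}, $\cP[\delta F_{s,t'}](y)=\varphi(s,t')\le\Phi$. The barrier and the log-determinant are nonnegative, so $F_{s,t'}(y)\le D\Phi$. By convexity $F_{s,t'}(v)\le D\Phi$, and so $v\in E_{t'}$. Lemma~\ref{lem:summary}.IV now gives
\[
P_{t'}\le\cP[\delta F_{s,t}+F_{t,t'}](v)+d+1 .
\]

We bound the three parts of this potential. For the losses, we use convexity, $\delta=1/D$, the bound $F_{s,t}(u)\le4D$, and the bound $F_J\ge-2D$ on $\Delta_d$:
\begin{align*}
\delta F_{s,t}(v)&\le4+\delta^2F_{s,t}(y)\le6+\delta F_{s,t}(y),\\
F_{t,t'}(v)&\le F_{t,t'}(u)+2+\delta F_{t,t'}(y).
\end{align*}
Since $v\ge\delta y$ coordinatewise, $\beta(v)\le\beta(y)+32\,d\ln D$. For the same reason, the Hessian of each logarithmic term at $v$ is at most $D^2$ times its Hessian at $y$. Thus
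\[
\nabla^2(\delta F_{s,t}+F_{t,t'}+\beta)(v)\preceq D^3\,\nabla^2(\delta F_{s,t'}+\beta)(y).
\]
Adding the three parts gives $P_{t'}\le F_{t,t'}(u)+\varphi(s,t')+38\,d\ln D+d+9$. We insert this in \eqref{eq:tele} and use $38\,d\ln D+2d+12\le c$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:summary}]
By Lemma~\ref{lem:ref}, the entries of $x_\tau-\one$ have absolute value at most $2e^D$. Bounding the determinant by the trace gives $\ln\det V_t\le Q$. Round $\tau$ multiplies the determinant by $1+\min\{\sigma_\tau^2,\rho^2\}$. Hence
\begin{equation}\label{eq:sumlev}
\sum_\tau\min\{\sigma_\tau^2,\rho^2\}\le2Q,
\end{equation}
which proves part I.

On $\Delta_d$ we have $z_\tau(u)=\ip{x_\tau-\one}{u}$, so $|z_\tau|\le\sigma_\tau\sqrt M$ on $E_\tau$. If $u\in E_\tau$, round $\tau$ therefore increases $u^\top Vu$ by at most $\min\{z_\tau(u)^2,\rho^2M\}\le\min\{z_\tau(u)^2,1\}$. Under the hypothesis of part II, Lemma~\ref{lem:ref} bounds the sum of these minima over $[s,t)$ by $M-1$. As $u^\top V_su\le1$, induction on $\tau$ gives $u\in E_t$.

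In a light round, $|z_\tau|\le\rho\sqrt M\le1/100$ on $E_\tau$. On this set, Taylor's formula gives $|f_\tau-\hat f_\tau|\le|z_\tau|^3\le\rho M^{3/2}\sigma_\tau^2$. By \eqref{eq:sumlev}, these bounds sum to at most $1$. This is part III.

For part IV, the two sums of losses differ by at most $1$ on $E_t$. In a light round, $\nabla^2\hat f_\tau=x_\tau x_\tau^\top$ and $\nabla^2f_\tau=x_\tau x_\tau^\top/(1+z_\tau)^2$. So on $E_t$ the two Hessians in the potentials are within a factor $1.03$ of each other. The determinant terms then differ by at most $2d\ln1.03\le d$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cap}]
On $\Delta_d^\circ$ we have $\delta F_{s,t}\ge-2$ and $\beta\ge0$, and the determinant term is at least $2d\ln32$. So $\psi\ge0$. Extending the window from $[s,t)$ to $[a,t)$ adds $\delta F_{a,s}\ge-2$ to the loss and can only increase the Hessian. So $\psi(s,t)\le\psi(a,t)+2$, and truncation at $\Phi$ preserves this inequality.

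For the second claim, let $n:=|I|+1$ and $v:=(1-1/n)u+\one/(dn)$. Then $F_{s,t}(v)\le F_{s,t}(u)+1\le4D+1$ and $\beta(v)\le32\,d\ln(dn)$. Each vector $x_\tau/\ip{x_\tau}{v}$ has $\ell_1$-norm at most $dn$. So the eigenvalues of $\nabla^2(\delta F_{s,t}+\beta)(v)$ are at most $(32+n)(dn)^2\le(dn)^5$. Therefore $\psi(s,t)\le5+42\,d\ln(dn)\le44\,d\ln(dn)\le\Phi$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:compute}]
We apply the ellipsoid method \cite{gls}, in the affine hull of $\Delta_d$, to the convex problem \eqref{eq:target}. By Lemma~\ref{lem:summary}.I, values, gradients and separating hyperplanes are computable in time $\poly(d,\ln T)$. We use the standard volume guarantee. Suppose that a set of feasible points occupies at least a fraction $\nu$ of the volume of $\Delta_d$. Then within $O(d^2\ln(d/\nu))$ iterations the method finds a feasible point whose value is at most the supremum of the objective on that set.

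Suppose that $F_{s,\tau}(u_0)\le D\Phi$ for some $u_0\in\Delta_d$, and let
\[
S_0:=\Bigl\{\bigl(1-\tfrac1{T+1}\bigr)u_0+\tfrac{1}{T+1}\,y:\ y\in\Delta_d,\ \min_iy_i\ge\tfrac1{2d}\Bigr\}.
\]
This set occupies a fraction $(2T+2)^{-(d-1)}$ of $\Delta_d$. On $S_0$ we have $F_{s,\tau}\le D\Phi+1$, so $S_0$ is feasible and $u_\tau^\star$ exists. On $S_0$ we also have $\delta F_{s,t}+F_{t,\tau}\le F_{s,\tau}+2D$, and all coordinates are at least $1/(2d(T+1))$. By Lemmas~\ref{lem:ref} and~\ref{lem:summary}.IV, the objective on $S_0$ thus exceeds its minimum by at most a known number $M_0=\poly(d,\ln T)$, with $M_0\geq 1$.

Apply the volume guarantee to $(1-\eta)u_\tau^\star+\eta S_0$, with $\eta:=1/(4T^2M_0)$. After $\poly(d,\ln T)$ iterations, we have a feasible point $u_\tau$ whose value is within $1/(4T^2)$ of the minimum. By Lemma~\ref{lem:step}.I, $\|u_\tau-u_\tau^\star\|_H\le1/T$. Inequality \eqref{eq:lev} for the coordinate vectors then gives part II. We always stop after this number of iterations. If no feasible point has been found, we return $\one/d$.

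For part I, take $\tau=t$. Return the smaller of $\Phi$ and the best value found, or $\Phi$ if no feasible point is found. By Lemma~\ref{lem:summary}.IV, every feasible value is at least $\psi(s,t)-d-1$. If $\psi(s,t)\le\Phi$, then the minimizer $y$ that defines $\psi(s,t)$ satisfies $F_{s,t}(y)\le D\Phi$. It is therefore feasible and can serve as $u_0$, so the best value found is at most $\psi(s,t)+d+2$. In all cases the output is within $d+2$ of $\varphi(s,t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Meta-Algorithm Regret)}

\begin{proof}[\bf Proof of Proposition~\ref{prop:meta}]
\emph{Part I.} After Line~\ref{line:merge} no open block is ready. Each active block is one of the $m$ children of an open block whose level lies in $\{1,\dots,h\}$. So it suffices to count the open blocks of a fixed level.

An open block $J=[a,s)$ has $a\le t$. It violates the first condition in \eqref{eq:ready} only if $t<a+2|J|$, which happens for at most two blocks of a level. Let $[a_1,s_1),\dots,[a_k,s_k)$ be the other open blocks of this level, from left to right. They violate the second condition, so $\varphi(a_i,t)-\varphi(s_i,t)>2c$. By \eqref{eq:mono}, $\varphi(a_{i+1},t)\le\varphi(s_i,t)+c$. Summing gives $2ck\le\Phi+ck$, so $k\le\Phi/c$. If the first condition implies the second, then $k=0$.

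\emph{Part II.} By \eqref{eq:mix}, the multiplicative update does not increase the total weight. Merging preserves it, and each round adds at most $2$. So no weight ever exceeds $2T$. The weight of the reference strategy is at least $1$ when an interval begins. During the interval it grows at least by the exponential of the excess loss of \relay. This excess is therefore at most $\ln(2T)$.

\emph{Part III.} Let $J_0=\{a\}\subsetneq J_1\subsetneq\dots\subsetneq J_k$ be the active blocks that contain $a$ during $I$. Let $a=t_0<t_1<\dots<t_k$ be their activation times, and put $t_{k+1}:=b$. Write $J_j=[a_j,s_j)$ for $j\ge1$, and put $s_0:=a$. The learner of $J_j$ is $\A(s_j,t_j)$, and $a\le s_j\le t_j$. For $j\ge1$, condition \eqref{eq:ready} gives $m^j\le|J_j|\le t_j-s_j\le|I|$. Hence $k\le\log_m|I|$.

Let $u_\tau$ be the proposal of the active block that contains $a$ in round $\tau$. The weight of this block starts at $1$, does not decrease at a merge, and ends at no more than $2T$. Thus $\sum_{\tau\in I}(f_\tau(w_\tau)-f_\tau(u_\tau))\le\ln(2T)$. By hypothesis,
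\[
\sum_{\tau\in I}\bigl(f_\tau(u_\tau)-f_\tau(u)\bigr)\le\sum_{j=0}^k\bigl(\varphi(s_j,t_{j+1})-\varphi(s_j,t_j)+c+p\bigr).
\]
For $j<k$ we have $a_{j+1}\le s_j$, and $J_{j+1}$ is ready in round $t_{j+1}$. So \eqref{eq:mono} and \eqref{eq:ready} give
\[
\varphi(s_j,t_{j+1})\le\varphi(a_{j+1},t_{j+1})+c\le\varphi(s_{j+1},t_{j+1})+7c .
\]
The sum therefore telescopes to at most $\varphi(s_k,b)+(k+1)(8c+p)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:cap} and~\ref{lem:compute} provide \eqref{eq:mono} and the estimates $\tilde\varphi$, because $d+2\le c$. By Proposition~\ref{prop:meta}.I there are $\poly(d,\ln T)$ learners and summaries. By Lemmas~\ref{lem:summary} and~\ref{lem:compute}, each needs $\poly(d,\ln T)$ time per round and memory.

Fix $I$ and $u$. Suppose first that $F_I(u)>0$. The reference strategy has $f_t(\bar w_t)=0$, so Proposition~\ref{prop:meta}.II gives $\Reg_I(u)\le\ln(2T)$.

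Suppose now that $F_I(u)\le0$. By Theorem~\ref{thm:base}, Proposition~\ref{prop:meta}.III applies with $p=0$. Using Lemma~\ref{lem:cap} and $m\ge D$, we get
\[
\Reg_I(u)\le\ln(2T)+44\,d\ln(d(|I|+1))+368\,d\,(\ln D+\ln|I|).
\]
Finally, $\ln D=O(\ln d+\ln\ln T)$, and $d\ln\ln T=d\ln d+d\ln\frac{\ln T}d\le d\ln d+\ln T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:other} (Other Losses)}

In this appendix we put $L:=1+\log_2T$ and $\delta:=1/(4L^2)$. The symbols $f_t$, $z_t$, $\varphi$, $\Phi$ and $c$ are defined anew in each setting. The capacity is computed exactly, and it never decreases when the window is extended, so \eqref{eq:mono} holds. In each setting we show that for every $u$,
\begin{equation}\label{eq:warm}
\text{regret of $\A(s,t)$ on $[t,t')$ against $u$}\ \le\ \varphi(s,t')-\varphi(s,t)+c+\delta\bigl(F_{s,t}(u)-\min F_{s,t}\bigr).
\end{equation}
The next lemma removes the last term without a reference strategy. Its finiteness assumption holds in all three settings: the comparator set is compact, the losses are lower semicontinuous, and the losses of \relay{} are finite.

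\begin{lemma}\label{lem:self}
Assume \eqref{eq:mix}, \eqref{eq:mono} and \eqref{eq:warm}. Let $R$ be the largest regret of \relay{} for the losses $(f_t)$, over all comparators and all subintervals of a nonempty interval $I$, including the empty one. Assume that $R$ is finite and attained. Then
\[
R\le(1+1/L)X,\qquad X:=\ln(2T)+\max_{[s,t)\subseteq I}\varphi(s,t)+8c(1+\log_m|I|).
\]
\end{lemma}

\begin{proof}[\bf Proof]
We may assume $R>0$. Let $I'$ and $u$ attain $R$, and let $J\subseteq I'$ be an interval. The regret against $u$ is at most $R$ on each of the two pieces of $I'\setminus J$. On $J$ it is at most $R-(F_J(u)-\min F_J)$. These three regrets sum to $R$, so $F_J(u)-\min F_J\le2R$. Proposition~\ref{prop:meta}.III thus applies to $I'$ and $u$ with $p=2\delta R$. It gives $R\le X+2\delta LR=X+R/(2L)$.
\end{proof}

\paragraph{Quadratic Losses.}
In parts I and II all learners share one quadratic surrogate $f_t$, built from $g_t:=\nabla\ell_t(w_t)$ as in \cite{vek,wzz}. Its Hessian is written $2N_t$. Fix $u_0\in\cK$ and a matrix $N_0\succ0$ with $\|u-u_0\|_{N_0}^2\le1$ on $\cK$. In round $\tau$, the learner $\A(s,t)$ plays the minimizer $u_\tau$ over $\cK$ of
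\[
P_\tau:=\|\cdot-u_0\|_{N_0}^2+\delta F_{s,t}+F_{t,\tau}.
\]
Let $2A_\tau$ be the Hessian of $P_\tau$. For $u\in\cK$, optimality of $u_\tau$ gives
\[
P_{\tau+1}(u)\ge P_\tau(u_\tau)+f_\tau(u_\tau)+\ip{\nabla f_\tau(u_\tau)}{u-u_\tau}+\|u-u_\tau\|^2_{A_{\tau+1}} .
\]
Minimizing over $u$ and summing over $\tau$ shows that the regret on $[t,t')$ against $u$ is at most
\begin{equation}\label{eq:ftl}
1+\delta\bigl(F_{s,t}(u)-\min F_{s,t}\bigr)+\frac14\sum_{\tau\in[t,t')}\|\nabla f_\tau(u_\tau)\|^2_{A_{\tau+1}^{-1}} .
\end{equation}

In both parts we put $z_t(u):=\gamma\ip{g_t}{w_t-u}$ for some $\gamma>0$. We will have $|z_t|\le\frac12$, $f_t\ge z_t^2-z_t$ and $f_t(w_t)=0$. Since $e^{z-z^2}\le1+z$ for $z\ge-\frac12$, and $z_t$ is affine and vanishes at $w_t$, condition \eqref{eq:mix} follows. We take $m:=\lceil L^\varepsilon\rceil$.

\begin{proof}[\bf Proof of part I]
Let $\gamma:=\frac14\min\{\frac1{4GB},\alpha\}$ and $f_t:=z_t^2-z_t$, and let $N_0$ be $B^{-2}$ times the identity. Then $|z_t|\le1/16$ and $N_t=\gamma^2g_tg_t^\top$. By \cite[Lemma~3]{hak},
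\[
\ell_t(u)\ge\ell_t(w_t)+\ip{g_t}{u-w_t}+\gamma\ip{g_t}{u-w_t}^2 .
\]
So the regret for $(\ell_t)$ is at most $1/\gamma$ times the regret for $(f_t)$. Define
\[
\varphi(s,t):=\frac12\ln\frac{\det\bigl(N_0+\sum_{\tau\in[s,t)}N_\tau\bigr)}{\det N_0}\le\frac d2\ln(1+t-s),\qquad c:=1+\frac d2\ln\frac1\delta .
\]
We have $\nabla f_\tau=(1-2z_\tau)\gamma g_\tau$ and $\|\gamma g_\tau\|^2_{A_{\tau+1}^{-1}}\le\ln(\det A_{\tau+1}/\det A_\tau)$. So the last term of \eqref{eq:ftl} is at most $\frac12\ln(\det A_{t'}/\det A_t)$. Moreover,
\[
A_{t'}\preceq N_0+\sum_{\tau\in[s,t')}N_\tau\qquad\text{and}\qquad A_t\succeq\delta\Bigl(N_0+\sum_{\tau\in[s,t)}N_\tau\Bigr).
\]
This proves \eqref{eq:warm}.

Since $c=O(d\ln L)$ and $\ln m\ge\varepsilon\ln L$, we have $c\log_m|I|=O(\varepsilon^{-1}d\ln|I|)$. Lemma~\ref{lem:self} gives the regret bound. With $\Phi=\frac d2\ln(1+T)$, Proposition~\ref{prop:meta}.I gives $O(L^{2+\varepsilon})$ learners. The required determinants and inverses, including that of $N_0+\delta\sum_{[s,t)}N_\tau$ for each stored $s$, are maintained by rank-one updates. Each play is the projection of an unconstrained minimizer in the norm $\|\cdot\|_{A_\tau}$.
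\end{proof}

\begin{proof}[\bf Proof of part II]
Strong convexity and the gradient bound imply $B\le2G/\lambda$. Let $\gamma:=\lambda/(4G^2)$ and
\[
f_t(u):=-z_t(u)+\frac{\gamma\lambda}2\|u-w_t\|^2 .
\]
Then $|z_t|\le\frac12$ and $f_t\ge z_t^2-z_t$. By strong convexity, the regret for $(\ell_t)$ is at most $1/\gamma$ times the regret for $(f_t)$. Each $N_t$ is $\gamma\lambda/2$ times the identity, and we take $N_0$ to be the same matrix.

Now $A_\tau=n_\tau N_0$, with $n_\tau:=1+\delta(t-s)+(\tau-t)$, and $\|\nabla f_\tau\|\le3\gamma G$ on $\cK$. So the last term of \eqref{eq:ftl} is at most $\frac98\sum_\tau1/n_{\tau+1}\le2\ln(n_{t'}/n_t)$. This proves \eqref{eq:warm} with $\varphi(s,t):=2\ln(1+t-s)$ and $c:=1+2\ln(1/\delta)$. Lemma~\ref{lem:self} gives the regret bound.

The first condition in \eqref{eq:ready} says that $t-a\le2(t-s)$, and it implies the second. So at most $2mh=O(L^{1+\varepsilon})$ learners are active.
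\end{proof}

\begin{proof}[\bf Proof of part III]
Here $f_t(u)=-\ln u_{y_t}$, where $y_t\in[d]$ is the observed symbol, and \eqref{eq:mix} is an equality. In round $\tau$, the learner $\A(s,t)$ forms the vector $k\in\R^d_{\ge0}$ equal to $\delta$ times the symbol counts of $[s,t)$ plus the symbol counts of $[t,\tau)$. With $n:=\sum_yk_y$, it gives the symbol $y$ probability $(k_y+\frac12)/(n+\frac d2)$. Its loss in each round equals the increase of
\[
\Lambda(k):=\ln\Gamma(n+\tfrac d2)-\sum_y\ln\Gamma(k_y+\tfrac12).
\]
Stirling's formula gives, uniformly over real $x\ge0$,
\[
\ln\Gamma(x+\tfrac j2)=x\ln x-x+\tfrac{j-1}2\ln(1+x)+O_j(1).
\]
Using this with $j=1$ and $j=d$, we find
\[
\Lambda(k)=\min_{v\in\Delta_d}\sum_yk_y\ln\frac1{v_y}+\frac{d-1}2\ln(1+n)+O_d(1).
\]
At time $t$, the minimum equals $\delta\min F_{s,t}$, and $1+n\ge\delta(1+t-s)$. At time $t'$, the minimum is at most $\delta F_{s,t}(u)+F_{t,t'}(u)$, and $n\le t'-s$. This proves \eqref{eq:warm} with
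\[
\varphi(s,t):=\frac{d-1}2\ln(1+t-s),\qquad c:=\frac{d-1}2\ln\frac1\delta+C_d,
\]
for a constant $C_d\ge0$.

Take $m:=\bigl\lceil\exp\bigl(\frac{16c}{\varepsilon(d-1)}\bigr)\bigr\rceil=O_{d,\varepsilon}(L^{16/\varepsilon})$. Then $8c\log_m|I|\le\varepsilon\frac{d-1}2\ln|I|$. In Lemma~\ref{lem:self} we have $X=O_d(L)$, so the factor $1+1/L$ adds only $O_d(1)$. This gives the regret bound. As in part II, at most $2mh$ learners are active, and each stores $d$ counts.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower} (Limits of Restarts)}

\begin{proof}[\bf Proof]
There are $T$ families of experts, each with $2^q$ members. The base learner is the Bayes mixture with a uniform prior over all experts, so its regret is at most $\ln(T2^q)\le2\ln T$. We build the sequence from two kinds of steps.

A \emph{birth} of a family is one round with outcome $0$. Its members predict $1$ with certainty, and all other experts predict $0$ with certainty. A \emph{test} of a family lasts $q$ rounds. Its members predict the $2^q$ different binary strings with certainty, and all other experts predict probability $1/2$.

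We define procedures $\Pi_j$, each of which returns a family that it has given birth to and then tested $j$ times. The procedure $\Pi_0$ is the birth of an unused family. The procedure $\Pi_{j+1}$ first runs $\Pi_j$ exactly $k+1$ times in succession. At the end at most $k$ copies are alive, so one of these runs contains the starting time of no living copy. The procedure tests the family returned by that run and returns it.

Consider this test. A copy that started before the chosen run has seen the birth of the family, and gives it weight zero. A copy that started after the run, possibly during the test, gives equal weights to those members whose predictions it has not yet seen refuted. These members split evenly on the next symbol. So every living copy predicts $1/2$ throughout the test, however the strings are assigned to the members.

In each round of the test, we choose an outcome to which the scheme gives probability at most $1/2$. Afterwards we assign the resulting string to the first member of the family. This is consistent, because nothing that the scheme saw during the test depends on the assignment.

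By induction, $\Pi_j$ lasts at most $(q+1)(k+2)^j$ rounds. Let $j$ be the integer part in the statement, which we may assume to be positive. We run $\Pi_j$ and fill any remaining rounds with outcome $0$ and advice $1/2$. Fewer than $T$ families are used, so every copy always has experts of positive weight.

Consider the first member of the returned family, on the interval from just after its birth to the end of $\Pi_j$. It loses nothing in births and in its own tests, and it loses $\ln2$ per round in the other tests. The scheme loses at least $\ln2$ in every round of every test. Its regret on this interval is therefore at least $jq\ln2$.
\end{proof}

\end{document}
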